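# A Limit on Efficient Equilibrium Classifiers in an Intruder Classification Game with Public Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the game of Dritsoula, Loiseau and Musacchio, a defender separates a strategic spy from a random spammer by comparing the number of file server attacks in $N$ slots with a random threshold. We add to each slot an independent public signal that affects the spammer's attack probability. When detection costs at least as much as $N$ attacks earn and false alarms are sufficiently costly, the form of the equilibrium survives: the threshold is uniform, and the spy plays a truncation of the spammer. Both now refer to a count that is corrected for the signals.

Efficiency does not survive. We construct games in which *every* exact equilibrium classifier is PSPACE-hard to evaluate. Unless PSPACE $\subseteq$ P/poly, no amount of offline computation yields such a classifier of polynomial size. In these games every attack earns one unit, each signal has at most four values, and the spammer's moves are independent fair coins when the signals are ignored. The hardness needs probabilities with polynomially many bits: in the cost regime above, an $\varepsilon$-optimal classifier can be evaluated in time polynomial in the size of the game and $1/\varepsilon$. Under the exponential time hypothesis, approximating the equilibrium payoff requires a polynomial dependence on $1/\varepsilon$.

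## 1 Introduction

A network operator judges traffic in context. A burst of requests to a file server may be ordinary while the mail server is slow and suspicious at other times. An intruder can observe such conditions too, although he can neither choose nor foresee them. We ask whether the simple classifiers recommended by game theory can take this context into account.

Dritsoula, Loiseau and Musacchio [1] study the game without context. They find an equilibrium in polynomial time, among at most $2(N+1)$ explicit mixtures of thresholds. They also observe that the spy uses a truncated copy of the spammer's distribution. We keep their actions, payoffs and fixed window, and add only the signals.

The same authors later allow more general payoffs [2] and arbitrary feature vectors [3], and prove that thresholds on the attacker's reward suffice. Roussillon and Loiseau [4] allow several attacker types. They obtain an equilibrium classifier that is an explicit function of the payoffs and of one parameter per type, however large the feature space is. These are the closest results that we know. In all of them the attacker chooses the entire feature vector. In our game Nature chooses part of it, one slot at a time.

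Bao, Kreidl and Musacchio [5] consider a defender who follows the sequence of attacks and may stop early. Our defender decides only once, after the window, so optimal stopping plays no part in the lower bound.

PSPACE-hardness is known for other stochastic problems. Dyer and Stougie [6] prove it for multistage programs whose distributions depend on earlier decisions. Haase and Kiefer [7] prove it for budget problems in Markov decision processes with costs written in binary, using quantified subset sum [8]. We borrow that encoding. Our signals, however, do not depend on any decision, and the accumulated reward takes only $N+1$ values. The main task is to carry out the arithmetic in spite of these restrictions.

Our equilibrium construction combines known devices: promised values [9], the splitting of a risk level over time [10], and the link between shortfall hedging and hypothesis testing [11]. The equilibrium loss is a conditional value-at-risk [12].

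We make three contributions, all under the cost assumption (1) below.

- We extend the equilibrium structure of [1] to public signals (Theorem 1).
- We show that exact equilibrium classifiers and payoffs are PSPACE-hard to compute (Theorem 2). This matches a polynomial-space algorithm, and it limits an approximation scheme (Lemma 3).
- We show, without any complexity assumption, that the list of candidate strategies must grow from $2(N+1)$ to at least $2^N$ (Proposition 1).

Section 2 defines the game, Section 3 contains the analysis, Section 4 gives two examples, and Section 5 concludes.

## 2 Game Model

The intruder is a spy with probability $p$ and a spammer otherwise. In slot $t=1,\dots,N$, Nature draws a signal $\omega_t$ from a finite set, with probabilities $\rho_t(\omega)>0$. The draw is independent of the past and of the intruder's type. The intruder sees the signal and then attacks either the file server ($a_t=1$) or the mail server ($a_t=0$).

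The spammer chooses $a_t=1$ with probability $\theta_t(\omega_t)$. The spy uses an arbitrary randomized strategy $\alpha$, which may depend on everything he has seen. At the end the defender sees the *trace* $h=(\omega_1,a_1,\dots,\omega_N,a_N)$ and declares "spy" with probability $\pi(h)$. We call $\pi$ a *classifier*.

**Notational conventions.** All random variables have finite support. We write $F_X$ for the distribution function of $X$ and $Q_X(u)=\min\{v:F_X(v)\ge u\}$ for its quantile function. Summands are always independent, and $B(\theta)$ is a Bernoulli variable. The symbols $\mathbb E_\alpha$ and $\mathbb E_0$ denote expectations under the spy and the spammer. All parameters are rationals written in binary, and the *size* of a game is the length of its description.

### 2.1 Spy's cost function

Each of the $H=\sum_t a_t$ file server attacks earns $c_a$, and detection costs $c_d$. We normalize $c_a=1$. The spy's *gain*, which is the negative of his cost, is $\mathbb E_\alpha[H-c_d\pi]$.

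### 2.2 Defender's reward function

A false alarm costs $c_{fa}$. With the scaling of [1], the defender's reward is the negative of the *loss*
$$\mathcal L(\alpha,\pi)=\mathbb E_\alpha[H-c_d\pi]+\frac1\eta\,\mathbb E_0[c_d\pi],\qquad \eta=\frac{p\,c_d}{(1-p)c_{fa}}.$$
Throughout the paper we assume
$$c_d\ge N,\qquad 0<\eta<1.\tag{1}$$
This regime includes the Type I example of [1].

### 2.3 Players' interactions

As in [1], the last term of $\mathcal L$ does not depend on $\alpha$. The Nash equilibria (NE) are therefore the saddle points of $\mathcal L$. All of them have the same loss, and any equilibrium classifier forms a NE with any equilibrium spy strategy.

**Definition 1 (Fair game).** A game is *fair* if $c_d=N$, $p=1/2$, every slot has at most four signals, and $\sum_\omega\rho_t(\omega)\theta_t(\omega)=1/2$ for every $t$.

Hiding the signals of a fair game from both players gives the game of [1] with a Bernoulli$(1/2)$ spammer.

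## 3 Game-Theoretic Analysis

### 3.1 Best response analysis

**Definition 2 (Effective count).** Slot $t$ acts on distributions by
$$Q_{\mathsf S_tX}=\sum_\omega\rho_t(\omega)\,Q_{X+B(\theta_t(\omega))}.$$
Set $X_N=0$ and $X_{t-1}=\mathsf S_tX_t$. The *effective count* is $Z^*=X_0$.

**Definition 3 (Graph).** The *graph* of $X$ is the monotone curve
$$\Gamma(X)=\{(v,u):F_X(v-)\le u\le F_X(v)\}.$$
We call $v$ the *value* of a point and $u$ its *level*.

**Lemma 1.** Let $X\ge0$.

(a) A point $(v,u)$ lies on $\Gamma(X+B(\theta))$ if and only if $u=(1-\theta)u_0+\theta u_1$ for some $(v,u_0),(v-1,u_1)\in\Gamma(X)$.

(b) If $(v,u)\in\Gamma(\mathsf S_tX)$, then $v=\sum_\omega\rho_t(\omega)v_\omega$ for some $v_\omega\ge\min(v,0)$ with $(v_\omega,u)\in\Gamma(X+B(\theta_t(\omega)))$.

*Proof.* Part (a) follows from $F_{X+B(\theta)}(v)=(1-\theta)F_X(v)+\theta F_X(v-1)$ and the same identity for left limits.

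For (b), the values at level $u$ form the interval $[Q(u),Q(u+)]$ if $0<u<1$, and $[Q(1),\infty)$ if $u=1$. These intervals lie in $[0,\infty)$ and are averaged by $\mathsf S_t$. At $u=0$ the intervals are $(-\infty,m_\omega]$ with $m_\omega\ge0$. There we take $v_\omega=v$ if $v\le0$, and choose $v_\omega\in[0,m_\omega]$ otherwise. ∎

A *labeling* assigns a point to every history. It starts from $(s,1-\eta)$, where $s=Q_{Z^*}(1-\eta)$, and applies Lemma 1(b) at each signal and Lemma 1(a) at each move. A complete trace receives a point $(v_N,u_N)\in\Gamma(0)$, so
$$v_N<0\Rightarrow u_N=0,\qquad v_N>0\Rightarrow u_N=1.\tag{2}$$

Let $M$ be the sum of the changes $v_\omega-v$ at the signals of the trace. Each change has conditional mean zero, so $M$ has mean zero under every strategy of the intruder. The *corrected count* is $H^*=H-M=s-v_N$. Since $s\ge0$ and $v_\omega\ge\min(v,0)$, we have $H^*\le s+N$.

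### 3.2 Form of players' strategies in NE

**Theorem 1.** Assume (1). For every labeling, the following strategies form a NE.

- The defender draws $T$ uniformly from $[s,s+c_d]$ and declares "spy" if $H^*\ge T$.
- The spy generates each trace with $(1-u_N)/\eta$ times its spammer probability. This factor is $0$ if $H^*<s$ and $1/\eta$ if $H^*>s$.

In every NE the loss is $C(\eta)/\eta$, where $C(\eta)=\int_{1-\eta}^1Q_{Z^*}(u)\,du$.

*Proof.* At a move with level $u<1$, let the spy attack the file server with probability $\theta(1-u_1)/(1-u)$, in the notation of Lemma 1(a). The likelihood ratios telescope to $(1-u_N)/\eta$. The two stated values of this factor follow from (2).

Because $H^*\le s+c_d$, the classifier satisfies $c_d\pi=(H^*-s)^+$. Any spy strategy therefore gains
$$\mathbb E_\alpha[H^*-(H^*-s)^+]\le s.$$
The stated strategy has $H^*\ge s$ almost surely and attains this bound.

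Against this spy, a classifier $\pi'$ has loss
$$\mathbb E_\alpha[H]+\frac{c_d}{\eta}\,\mathbb E_0[u_N\pi'].\tag{3}$$
By (2) we have $u_N\pi=0$, so $\pi$ is a best response.

To compute the loss, let $W_X(v)=\mathbb E(X-v)^+$. It equals $\int_u^1(Q_X-v)$ whenever $(v,u)\in\Gamma(X)$. This formula shows that $W$ is averaged at signals, and its definition shows that it is averaged at the spammer's moves. Thus $\mathbb E_0[c_d\pi]=W_{Z^*}(s)$, and the loss is $s+W_{Z^*}(s)/\eta=C(\eta)/\eta$. ∎

Without signals, $H^*=H$, and rounding $T$ up gives the first form in the theorem of [1].

The next lemma lets us deduce properties of all equilibrium classifiers from a single labeling.

**Lemma 2.** Let $h$ be a history of positive spammer probability that ends with a signal of slot $N$ whose attack probability is $\theta\in(0,1)$. Let $u$ be its level in some labeling, and let $\pi$ be any equilibrium classifier.

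- If $1-u<\theta$, then $\pi(h,1)=0$.
- If $1-u>\theta$, then $\pi(h,1)\ge1/c_d$.

*Proof.* Pair $\pi$ with the spy of Theorem 1. We have $1-u=(1-\theta)(1-u_0)+\theta(1-u_1)$. In the first case $u_1>0$, and minimizing (3) forces $\pi(h,1)=0$. In the second case $u_0<1$, so the spy generates $(h,0)$ with positive probability. Changing his last move cannot help him, which gives $1-c_d\pi(h,1)\le-c_d\pi(h,0)\le0$. ∎

**Lemma 3.** Assume (1).

(a) The equilibrium loss can be computed, and some equilibrium classifier can be evaluated, in polynomial space.

(b) In time polynomial in the size and $1/\varepsilon$, one can compute the equilibrium loss within $\varepsilon$ and evaluate a classifier whose worst-case loss exceeds it by at most $\varepsilon$.

*Proof.* (a) In Definition 2, the product of the denominators of the $\rho_t(\omega)$ is a common denominator for the positions of all atoms. The corresponding product for the $\theta_t(\omega)$ is a common denominator for their masses. Binary search on these grids converts between $F$ and $Q$. Hence a recursion of depth $O(N)$ evaluates both in polynomial space, and $C(\eta)$ is a sum over the grid.

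To label a given trace, split greedily. That is, keep all children but one at endpoints of their admissible intervals. Bit lengths then grow by a polynomial amount per step.

(b) Let $\tilde X_N=0$. Obtain $\tilde X_{t-1}$ by rounding $\mathsf S_t\tilde X_t$ up to a multiple of $\varepsilon/N$. These distributions have polynomial descriptions, and $Q_{Z^*}\le Q_{\tilde X_0}\le Q_{Z^*}+\varepsilon$.

Start from the value $\tilde s=Q_{\tilde X_0}(1-\eta)$. In slot $t$, choose any point of $\Gamma(\mathsf S_t\tilde X_t)$ with the current value and apply Lemma 1. Finally set $c_d\pi=(-v_N)^+$. As in Theorem 1, the spy gains at most $\tilde s$. Since $W_{\mathsf S_t\tilde X_t}\le W_{\tilde X_{t-1}}$, induction gives $\mathbb E_0[c_d\pi]\le W_{\tilde X_0}(\tilde s)$. The loss is thus at most
$$\frac1\eta\int_{1-\eta}^1Q_{\tilde X_0}\le \frac{C(\eta)}\eta+\varepsilon.\qquad∎$$

### 3.3 Logical operations with unit rewards

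A move averages levels at a fixed value, so an atom on either side survives. A signal averages values at a fixed level, so a gap on either side survives. If atoms represent "true" and gaps represent "false", these operations are OR and AND. The obstacle is that a move can shift a distribution by only one unit. We will create arbitrary small shifts from rare signals.

In Sections 3.3 and 3.4 we count the two moves as $\pm1$. This replaces $X_t$ by $2X_t-(N-t)$ and leaves levels unchanged. A move $j$ now changes the value $v$ to $v-j$. We list slots in the order in which their operators are applied, which is the *reverse* of the order of play.

**Slots.** The slot $\mathsf S(\rho,\theta)$ has four signals:

| attack probability | $0$ | $1$ | $\theta$ | $1-\theta$ |
|---|---|---|---|---|
| signal probability | $(1-\rho)/2$ | $(1-\rho)/2$ | $\rho/2$ | $\rho/2$ |

We drop signals of probability zero and merge identical ones. Such a slot is allowed in a fair game and preserves symmetry about $0$. We name three special cases.

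- The *plain* slot $\mathsf C=\mathsf S(1,\frac12)$ adds a fair sign.
- The *erasure* slot $\mathsf E_\rho=\mathsf S(\rho,\frac12)$, with $\rho<1$, has $Q_{\mathsf E_\rho X}=(1-\rho)Q_X+\rho Q_{\mathsf CX}$.
- The *noisy* slot $\mathsf G_\theta=\mathsf S(1,\theta)$ has $Q_{\mathsf G_\theta X}=\frac12(Q_{X^{+}}+Q_{X^{-}})$. Here $X^{\pm}$ equals $X\pm2$ with probability $\theta$ and $X$ otherwise.

To *skip* a slot with $\rho<1$ is to follow the signal with attack probability $1$ and then attack the file server. This preserves the level. At levels in $(0,1)$ we always label so that the signals with attack probabilities $0$ and $1$, followed by their sure moves, lead to the same point of $\Gamma(X)$. Averaging their two points achieves this. Skipping $\mathsf E_\rho$ then takes $(v,u)$ to $(v',u)\in\Gamma(X)$, where
$$v=(1-\rho)v'+\rho v''\quad\text{for some }(v'',u)\in\Gamma(\mathsf CX).\tag{4}$$

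**Constants.** Integers $L>b\ge3$ will be chosen later. Put
$$R=2^{b+3},\quad \Delta=2^{-L},\quad \bar e=\frac{\Delta^2}{32},\quad e=\frac{\bar e}{L+1},\quad \nu=\frac1{4L+8},\quad \gamma=\frac{\nu}{2^{2L+4}},$$
$$\delta=\frac{e}{40\cdot400^LR^2},\quad r_i=20^iR\delta,\quad \bar\sigma=2r_L,\quad \kappa=\frac{e\gamma^2}{(L+1)R^2},\quad \tau=\frac{e\gamma}{R}.$$
These satisfy $10\bar\sigma^2=\delta e$, $\bar\sigma<2^{-L-3}$ and $\tau<\gamma/4$.

Let $A$ equal $0$ with probability $\nu$, and $\pm\frac12$ with probability $(1-\nu)/2$ each. Let $S_n$ be a sum of $n$ fair signs. Put $Y_n=A+S_n$ and, for odd $n$, $c_n=\Pr(S_n=1)$. Below, $n$ always counts the plain slots applied so far.

**Construction.** Apply the six slots
$$\mathsf S(\delta e,\kappa\Delta/4),\quad \mathsf S\big(\tfrac12,\tfrac{1-\nu}2\big),\quad \mathsf C,\quad\mathsf C,\quad\mathsf C,\quad\mathsf G_\kappa\tag{5}$$
to the constant $0$. Call the result the *seed*, and give it the *scale* $\lambda=\kappa c_3/2^b$. Then apply at most $L$ gadgets. The $i$th gadget is one of the following, with $|w|,|d|\le R$.

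- $\mathrm{OR}(w)$ consists of $\mathsf E_{r_i},\mathsf C,\mathsf E_{2|w|\delta},\mathsf C$. The new scale is $\lambda/2$.
- $\mathrm{AND}(d)$ is the single slot $\mathsf G_\theta$ with $\theta/(1-\theta)=|d|\lambda/c_n$. The new scale is $(1-\theta)\lambda$.

Between gadgets $n$ is odd. The *curve* of the current distribution $X$ is its magnified graph
$$\{(x,y):(\delta x,\tfrac12+\lambda y)\in\Gamma(X)\}.$$

**Lemma 4.** Let $X$ be the distribution at any stage after the first two slots. Let $\sigma$ be $\delta e$ plus the sum of the parameters of the erasure slots in the gadgets so far.

(a) For all $v$, $F_{Y_n}(v-\sigma)-\tau\le F_X(v)\le F_{Y_n}(v+\sigma)+\tau$.

(b) Every atom of $X$ is within $\sigma$ of $2^{-L-2}\mathbb Z$.

(c) Before gadget $i$ we have $\sigma\le r_i/10$, and always $\sigma\le\bar\sigma$.

(d) On the seed curve, a point with $|x|\le R$ has $|y|\le2^b$. If also $|x|>e$, then $y=2^b\operatorname{sgn}x$.

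*Proof.* Slots are monotone and commute with translations. Hence they do not increase the uniform distance between quantile functions. The first slot moves quantiles by at most $\delta e$, and the second maps $0$ to $A$. Their output, which we call $A'$, therefore has quantiles within $\delta e$ of those of $A$.

A plain slot preserves both errors in (a). An erasure slot moves quantiles by at most $\rho$, because $|Q_{\mathsf CX}-Q_X|\le1$. A noisy slot changes $F_X$ by at most $\theta$, because its output has a distribution function between $F_{X^+}$ and $F_{X^-}$. Since $\lambda\le\kappa$ and $c_n\ge\gamma$, the parameters of the noisy slots sum to at most $(L+1)R\kappa/\gamma=\tau$. This proves (a).

For (b), start with the lattice $\frac12\mathbb Z$. Each of the at most $L+1$ noisy slots halves its spacing. Part (c) follows by induction from $r_i/10+r_i+2R\delta\le r_{i+1}/10$.

For (d), first replace $A'$ by $A$. On $[-\frac12,\frac12)$ the distribution function of $Y_3^\pm$ equals $\frac12\mp\kappa c_3$. The atoms of $Y_3^{\pm}$ at $-\frac12$ and $\frac12$ have mass greater than $2\kappa c_3$. Thus the only atom of $\mathsf G_\kappa Y_3$ in $(-\frac12,\frac12)$ is $0$, and it occupies the levels within $\kappa c_3$ of $\frac12$. The quantiles of the seed are within $\delta e$ of those of $\mathsf G_\kappa Y_3$. ∎

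**Lemma 5.** Consider an erasure slot $\mathsf E_\rho$ in a gadget, and let $g\in\{0,\pm1,\pm2\}$ have the parity of $n+1$. If $(v',u)\in\Gamma(X)$, (4) holds and $|v-g|\le\bar\sigma$, then
$$\big|v'-v+\tfrac\rho2\operatorname{sgn}g\big|\le\delta e/2.$$

*Proof.* The variable $Y_n$ has no atom in $(g-\frac12,g+\frac12)$. Lemma 4(a), applied to $\mathsf E_\rho X$, gives $|u-F_{Y_n}(g)|\le\tau$. Conditioning on the last sign,
$$F_{Y_n}(g)=\Pr(S_{n+1}<g)+\Pr(S_{n+1}=g)\Big(\frac12+\frac g{2(n+1)}\Big).$$
Since $3\le n\le2L+2$, the bracket lies in $[\frac14,\frac34]$. It equals $\frac12$ if $g=0$, and otherwise differs from $\frac12$ by at least $\nu$.

Hence $F_{Y_n}(g)$ lies in the interval of levels occupied by the atom $g+\frac12\operatorname{sgn}g$ of $Y_{n+1}$. Its distance from both ends is at least $\gamma/2>2\tau$. The bound of Lemma 4(a) also holds for $\mathsf CX$ and $Y_{n+1}$, so $|v''-g-\frac12\operatorname{sgn}g|\le\bar\sigma$.

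Finally, $v-v'=\rho(v''-v)/(1-\rho)$ and $\rho\le\bar\sigma$. The error is therefore at most $5\bar\sigma^2=\delta e/2$. ∎

In the next two lemmas, "old" and "new" refer to the curves before and after a gadget is applied. Play proceeds from the new curve to the old one.

**Lemma 6.** The gadget $\mathrm{OR}(w)$ has two fixed blocks of signals and moves, indexed by $z=\pm1$, each of positive spammer probability. They take any point $(x,y)$ of the new curve with $|x|\le R$ to points $(x_z,y_z)$ of the old curve such that
$$|x_z-x-zw|\le e,\qquad y_++y_-=2y.$$

*Proof.* We may assume $w\ge0$, by exchanging the two blocks otherwise. Let $X$ be the old distribution and $X'=\mathsf E_{r_i}X$.

Suppose that $X'$ has an atom $Q_{X'}(u)$ within $3R\delta$ of $2$. By Lemma 5, the atom $Q_X(u)$ is within $4R\delta\le r_i/5$ of $2-r_i/2$. Its distance from $2^{-L-2}\mathbb Z$ is then at least $3r_i/10$, contrary to Lemma 4(b,c). So $F_{X'}$ is constant on this neighborhood of $2$. By symmetry it is also constant on the corresponding neighborhood of $-2$, and the two constants sum to $1$.

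Block $z$, in order of play, is: move $z$, skip, move $-z$, skip. By Lemma 5 the successive values are
$$\delta x-z,\qquad \delta(x+zw)-z,\qquad \delta(x+zw),\qquad \delta(x+zw),$$
with total error at most $\delta e$. Repeating the move $z$ in the second plain slot would instead lead to within $3R\delta$ of $-2z$.

The initial level is the average of the levels reached by the four pairs of moves. Two of those levels sum to $1$, so
$$\tfrac12+\tfrac\lambda2y=\tfrac14\big(1+\lambda y_++\lambda y_-+1\big).\qquad∎$$

For $r,K>0$, call a curve *$(r,K)$-confined* if $x>r$ implies $y\ge K$. By symmetry, this is equivalent to saying that $|y|<K$ implies $|x|\le r$. The seed is $(1,2^b)$-confined. By Lemma 6 and monotonicity, $\mathrm{OR}(w)$ replaces $(r,K)$ by $(r+|w|+1,K)$, provided that $r+|w|+1\le R$.

**Lemma 7.** Suppose the old curve is $(r,K)$-confined, with $r\le R$ and $K>|d|+1$. The gadget $\mathrm{AND}(d)$ has two fixed blocks of positive spammer probability. They take any point $(x,y)$ of the new curve with $|y|<K-|d|-1$ to points $(x_z,y_z)$ of the old curve such that
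$$x_++x_-=2x,\qquad|y_z-y-zd|\le e.$$
The new curve is $(r,K-|d|-1)$-confined.

*Proof.* Assume $d\ge0$. Block $z$ consists of the signal corresponding to $X^z$ and its more likely move. Lemma 1 gives $x_++x_-=2x$ and
$$y=y_z+\frac d{c_n}\big(u_z'-\tfrac12\big),\qquad\text{where }(\delta x_z-2z,\,u_z')\in\Gamma(X).$$
By Lemma 4(a), $x_z\ge-r$ implies $u_z'\ge\frac12-zc_n-\tau$, and $x_z\le r$ implies $u_z'\le\frac12-zc_n+\tau$. Moreover $d\tau/c_n\le e$.

If $x_z>r$, then $y_z\ge K$, so $y\ge K-d-e$. This is excluded by hypothesis. The case $x_z<-r$ is symmetric. Thus $|x_z|\le r$, both bounds on $u'_z$ apply, and $|x|\le r$. ∎

### 3.4 Complexity of the defender's NE strategy

Let $\Phi(\chi)$ be a *quantified circuit*: a Boolean circuit $\psi$ preceded by quantifiers over all of its inputs except a word $\chi$ of free variables.

**Encoding.** Insert a *switch* variable between the free and the quantified variables. Modify $\psi$ so that it is unchanged when the switch is off. When the switch is on, let it be the conjunction of the existential variables of $\Phi$.

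Write the resulting circuit with NAND gates. For each gate with input bits $g',g''$, add two innermost existential bits $g,s_g$ and the equation
$$g'+g''+2g-s_g=2.$$
This equation has a unique solution, in which $g$ is the gate's output. Add one more equation setting the circuit's output to $1$.

All residuals lie in $[-3,2]$. Adding the equations with weights $1,4,4^2,\dots$ therefore gives a single equivalent equation. After replacing bits by signs, it reads
$$k_0+\sum_{j=1}^md_jz_j=0,\qquad z_j\in\{\pm1\},$$
with integer coefficients and with the variables in the order just described. Let $D=|k_0|+\sum_j(|d_j|+2)$. Choose the least $b\ge3$ such that $k^\circ:=2^{b-1}>2D+1$, and put $L=b+1+m$. Then $L$ is linear in the size of $\Phi$.

A *node* of depth $j$ is a prefix $(z_1,\dots,z_j)$. Its *address* is
$$k=k^\circ+k_0+\sum_{l\le j}d_lz_l\in[1,2^b-1].$$
A leaf is true if its address is $k^\circ$. The quantifiers then assign truth values to all nodes below the switch.

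The node $(\chi,-1)$ has truth value $\Phi(\chi)$. The node $(\chi,+1)$ is true. From it, set all quantified variables of $\Phi$ to true and give the added bits their forced values. We call this the *reading path*. All of its nodes are true, and at each existential step the other child is false.

**Gadgets.** For $\mathbf z\in\{\pm1\}^{b+1}$ let $k(\mathbf z)=\frac12+\sum_{j=0}^b2^{j-1}\mathbf z_j$. This is a bijection onto $\{-2^b+1,\dots,2^b\}$. Define $\mathbf z^\circ$ by $k(\mathbf z^\circ)=k^\circ$. First apply $\mathrm{OR}(w_0),\dots,\mathrm{OR}(w_b)$ to the seed, where
$$w_j=2^{j-1}+\frac{\mathbf z_j^\circ}{2(b+1)}.$$
This produces the curve of depth $m$. Then, for $j=m,\dots,1$, produce the curve of depth $j-1$ by applying

- $\mathrm{OR}(d_j)$ if $z_j$ is existential;
- $\mathrm{AND}(d_j)$ if $z_j$ is universal or free;
- $\mathrm{OR}(d_j+\Delta/4)$ if $z_j$ is the switch.

For a node with address $k$, a point on the curve of its depth has *offsets* $(\xi,\zeta)=(x-k,y-k)$. The confinement parameters always satisfy $r\le3\cdot2^b$ and $K\ge2^b-D>k^\circ+D+1$. Hence Lemmas 6 and 7 apply whenever $|\zeta|\le1$.

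**Lemma 8.** At a node below the switch with truth value $t\in\{0,1\}$, every point of the curve satisfies:

- (P1) if $\zeta>\bar e$, then $\xi\ge\Delta-\bar e$;
- (P2) if $\zeta<-\bar e$, then $\xi\le\bar e-\Delta(1-t)$;
- (P3) if $t=1$ and $\zeta>\bar e-\Delta$, then $\xi\ge-\bar e$.

Moreover, a fixed sequence of blocks takes any point with $|\zeta|\le1$ at a true leaf to a point of the seed with level $\frac12+\kappa c_3-2\kappa c_3(-\zeta)^+$.

*Proof.* By monotonicity it suffices to consider $|\zeta|\le1$.

*Leaves.* For $l=k(\mathbf z)$, put
$$P_l=\sum_j\mathbf z_jw_j=l-\frac{\operatorname{dist}(\mathbf z,\mathbf z^\circ)}{b+1},$$
where dist is the Hamming distance. Let $\Delta_0=1/(b+1)$. Then $l-1\le P_l\le l$, with $P_{k^\circ}=k^\circ$ and $P_l\le l-\Delta_0$ for $l\ne k^\circ$. Also $P_l\ge l-1+\Delta_0$ for $l\ge1$, since the distance is $b+1$ only for $l=1-k^\circ$.

Follow the blocks $-\mathbf z$ through the first $b+1$ gadgets. All abscissas stay in $[-R,R]$, and we reach a seed point whose abscissa is within $(b+1)e$ of $x-P_l$. Write its ordinate as $2^{b+1}f_l-2^b$, and let $e_0=(b+2)e$. Lemma 4(d) gives $0\le f_l\le1$ and
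$$f_l>0\Rightarrow x\ge P_l-e_0,\qquad f_l<1\Rightarrow x\le P_l+e_0.\tag{6}$$
The $2^{b+1}$ ordinates average to $y$, so
$$\zeta=\sum_{l>k}f_l-\sum_{l\le k}(1-f_l).\tag{7}$$

If $\zeta>0$, some $l>k$ has $f_l>0$. If $\zeta<0$, some $l\le k$ has $f_l<1$. If $\zeta>-1$, some $l\ge k$ has $f_l>0$. By (6), these three facts give (P1)–(P3) with $(\Delta_0,e_0)$ in place of $(\Delta,\bar e)$.

Every other $P_l$ is more than $2e_0$ away from $P_{k^\circ}$. So $f_{k^\circ}>0$ forces $f_l=1$ for all $l<k^\circ$, and $f_{k^\circ}<1$ forces $f_l=0$ for all $l>k^\circ$. At a true leaf, (7) then gives $1-f_{k^\circ}=(-\zeta)^+$. This proves the last assertion.

*Induction.* Suppose both children satisfy (P1)–(P3) with parameters $(\Delta',e')$. We show that the parent satisfies them with $(\Delta'/2,e'+e)$.

At an existential node, $\zeta$ is the mean of $\zeta_\pm$, and $|\xi_\pm-\xi|\le e$. For (P1), use the child with the larger $\zeta_z$. For (P2), use the child with the smaller $\zeta_z$, whose truth value is at most $t$. For (P3), let $z$ be a true child. The hypothesis gives $\zeta_z>e'-\Delta'$ or $\zeta_{-z}>e'$. Either one implies $\xi\ge-e'-e$.

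At a universal node, $\xi$ is the mean of $\xi_\pm$, and $|\zeta_\pm-\zeta|\le e$. Apply each property to both children and average. In (P2), a false child contributes $-\Delta'/2$.

Finally, $2^{-m}\Delta_0\ge\Delta$ and $e_0+me=\bar e$. ∎

**Lemma 9.** Start at the root with $\zeta=-\Delta/4$. Follow the blocks of $\chi$, then the block $+1$ of the switch, and then the reading path. At the leaf, $|\zeta|\le\Delta/32$ if $\Phi(\chi)$ is true, and $-1\le\zeta\le-\Delta/4$ otherwise.

*Proof.* The free variables use AND gadgets, so at the node $\chi$ we have $|\zeta+\Delta/4|\le\bar e$.

At an OR gadget, including the switch, $|\xi_+-\xi_-|\le\Delta/2+2e<\Delta-2\bar e$. By (P1) and (P2),
$$\zeta_z<-\bar e\ \Rightarrow\ \zeta_{-z}\le\bar e.\tag{8}$$
Together with $\zeta_++\zeta_-=2\zeta$, this gives $|\zeta_z|\le2|\zeta|+\bar e$. The same bound holds at AND gadgets. Thus $|\zeta|+\bar e$ at most doubles at each step, and $|\zeta|\le2^m\Delta\le1$ along the whole path.

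At the switch,
$$|\zeta_++\zeta_-+\Delta/2|\le2\bar e,\qquad|\xi_+-\xi_--\Delta/2|\le2e.$$
By (8), both $\zeta_\pm\le\bar e$. Hence both are at least $-\Delta/2-3\bar e>\bar e-\Delta$, and (P3) applies to any true child.

Suppose $\Phi(\chi)$ is true. Then $\xi_-\ge-\bar e$, so $\xi_+>\bar e$, and (P2) gives $\zeta_+\ge-\bar e$. Thus $|\zeta_+|\le\bar e$. At the leaf we get $|\zeta|\le2^m\bar e\le\Delta/32$.

Suppose $\Phi(\chi)$ is false. From $\xi_+\ge-\bar e$ we get $\xi_->\bar e-\Delta$, and (P2) gives $\zeta_-\ge-\bar e$. Thus $\zeta_+\le-\Delta/2+3\bar e$.

It remains to carry this bound down the reading path. Let $\zeta\le-g$ at one of its nodes, where $\Delta/4\le g\le\Delta/2$, and let $z$ be the next step. At a universal step, $\zeta_z\le-g+e$. At an existential step there are two possibilities.

- If $\zeta_z\le\bar e-\Delta$, then $\zeta_z\le-g$.
- Otherwise (P3) gives $\xi_z\ge-\bar e$. The false sibling then has $\xi_{-z}>\bar e-\Delta$, so $\zeta_{-z}\ge-\bar e$ by (P2). Hence $\zeta_z\le-2g+\bar e\le-g$.

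At the leaf, therefore, $\zeta\le-\Delta/2+4\bar e\le-\Delta/4$. ∎

These lemmas yield the main result.

**Theorem 2.**

(a) From a quantified circuit $\Phi$ one can construct, in polynomial time, a fair game satisfying (1) and a polynomial-time map from words $\chi$ to traces $h_\chi$, with the following property. In every NE,
$$\pi(h_\chi)=0\ \text{ if }\Phi(\chi)\text{ is true},\qquad \pi(h_\chi)\ge1/N\ \text{ if }\Phi(\chi)\text{ is false}.$$

(b) Unless PSPACE $\subseteq$ P/poly, there is a sequence of fair games for which no choice of equilibrium classifiers can be implemented by randomized circuits of size polynomial in the size of the game. This remains true if the alarm probability may be off by $1/(3N)$ on each trace.

(c) Computing the equilibrium loss of a fair game is PSPACE-hard under polynomial-time Turing reductions. Under the exponential time hypothesis, there is a $c>0$ such that no algorithm approximates it within $\varepsilon$ in time $\mathrm{poly}(\text{size})\cdot\varepsilon^{-c}$.

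*Proof.* (a) Use the slots constructed above, so that $N\le4L+6$. Let $k$ be the address of the root and $\lambda$ the final scale. Define $\eta$ by $1-\eta=\frac12+\lambda(k-\Delta/4)$, and set $c_d=N$, $p=\frac12$ and $c_{fa}=N/\eta$. Since $\lambda k\le\kappa$, assumption (1) holds. Each gadget either doubles $1/\lambda$ or adds $|d|/c_n$ to it. Hence all parameters have polynomially many bits, and $\lambda\ge2^{-O(L)}$.

The trace $h_\chi$ begins with the blocks of Lemma 9, followed by those of Lemma 8. It reaches the seed at level
$$\tfrac12+\kappa c_3-2\kappa c_3(-\zeta)^+,$$
where $\zeta$ is the offset at the leaf. It must now pass through the six slots (5).

In $\mathsf G_\kappa$, take the signal corresponding to $X^-$. Here $X^-=A'+S'$, where $S'$ takes odd values and
$$\Pr(S'\le-1)=\tfrac12+\kappa c_3,\qquad\Pr(S'=-1)=c_3.$$
The next four moves determine $S'$. Label them so that all sequences with the same $S'$ reach the same point of $\Gamma(A')$, and give the intermediate histories the conditional averages of these levels. Lemma 1(a) permits this.

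Let $h_\chi$ follow a sequence with $S'=-1$. Since $|A'|<1$, the translates of $A'$ by odd integers do not overlap. The trace therefore reaches $\Gamma(A')$ at the level $u$ given by
$$1-u=2\kappa(-\zeta)^+.$$

Skip the next slot. In the last slot, take the signal with attack probability $\kappa\Delta/4$ and attack the file server. By Lemma 9, $1-u\le\kappa\Delta/16$ if $\Phi(\chi)$ is true, and $1-u\ge\kappa\Delta/2$ otherwise. Lemma 2 completes the proof.

(b) For every language in PSPACE and every input length, there is a quantified formula of polynomial size whose free variables are the input and which expresses membership [13]. Apply (a) to these formulas for a PSPACE-complete language. A circuit as in the statement, run polynomially many times on $h_\chi$, decides membership with error less than $2^{-|\chi|}$. Some fixed choice of its random bits then works for all $\chi$ of that length. This puts the language in P/poly.

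(c) Take $\Phi$ without free variables and omit the switch gadget. The final curve is then the one at the node $(-1)$. Let $\eta_1<\eta_2$ correspond to the offsets $\zeta=-\Delta/4$ and $\zeta=-3\Delta/4$.

Between these levels, Lemma 8 gives $\xi\ge-\bar e$ if $\Phi$ is true, and $\xi\le\bar e-\Delta$ if it is false. In the original units, $C(\eta_2)-C(\eta_1)$ therefore lies in one of two explicit half-lines, separated by at least $\lambda\delta\Delta^2/8$. By Theorem 1, the two equilibrium losses decide $\Phi$ even if they are known only within
$$\varepsilon=\lambda\delta\Delta^2/40\ge2^{-O(L)}.$$
This proves PSPACE-hardness.

Under the exponential time hypothesis there is a $c'>0$ such that 3-SAT with $q$ clauses cannot be decided in time $O(2^{c'q})$ [14]. Such a formula gives $L=O(q)$, which proves the last claim. ∎

## 4 Numerical Results

Both examples in this section are computed exactly.

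**Two slots.** Let $N=c_d=2$ and $\eta=1/4$. The first slot is plain. The second has two equally likely signals, "low" and "high", with attack probabilities $1/4$ and $3/4$. The effective count has the following distribution.

| value | $0$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| probability | $1/8$ | $1/4$ | $1/4$ | $1/4$ | $1/8$ |

Theorem 1 gives $s=3/2$ and a loss of $7/4$. The best classifier that ignores the signal has loss $2$.

The defender raises an alarm only after two file server attacks and a low signal, and then with probability $1/2$. The spy always attacks the file server in the first slot. He attacks it again with probability $1$ after a high signal, and with probability $1/2$ after a low one.

**Identical slots.** The list of at most $2(N+1)$ candidates in [1] does not depend on the false alarm cost. With signals no short list exists, even when the slots are identical and their probabilities have only $O(\log N)$ bits.

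**Proposition 1.** Let $N\ge2$, and consider the fair games in which every slot is $\mathsf E_{1/N}$. Any set of classifiers that contains an equilibrium classifier for every $c_{fa}>N$ has at least $2^N$ elements.

*Proof.* Count the moves as $\pm1$. Suppose $X$ is uniform on $2^j$ points of $[-j/N,j/N]$, with $j<N$. The two translates that form $\mathsf CX$ are disjoint, so $\mathsf CX$ is uniform on $2^{j+1}$ points. Hence $\mathsf E_{1/N}X$ is uniform on $2^{j+1}$ points of $[-(j+1)/N,(j+1)/N]$. By induction, the concave function $C$ has $2^N$ different slopes on $(0,1)$.

Return to the original units. Let $s_\pi$ be the spy's best gain against $\pi$, which does not depend on $\eta$. By Theorem 1, the affine function $\eta\mapsto\eta s_\pi+\mathbb E_0[c_d\pi]$ lies above $C$ and touches it wherever $\pi$ is an equilibrium classifier. It can touch the interior of at most one linear piece of $C$. ∎

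## 5 Conclusion

Under assumption (1), the uniform threshold and the truncated spammer of [1] extend to independent public signals. The efficient exact classifier does not extend, unless PSPACE has polynomial-size circuits. Thus the descriptions with few parameters in [3, 4] have no efficiently evaluable counterpart once Nature contributes to the features during the attack.

The hard traces have exponentially small probability, and Lemma 3 shows that a defender who accepts an inverse-polynomial extra loss avoids the difficulty. We do not know whether exact equilibrium classifiers remain hard when all slots are identical.
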